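# Reinforcement Learning with General Value Function Approximation: What Must a Bonus Function Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration with general function approximation explores by adding a bonus function, and its regret bounds pay for all the information stored in that bonus. We ask how much of this information is needed.

If the bonus must approximate the width of the confidence region, then the construction of Wang, Salakhutdinov and Yang (2020) is optimal up to logarithmic factors. There are classes for which such a bonus needs $\Omega(d\log|\mathcal F|)$ data points and $\Omega(d\log|\mathcal F|\log|\mathcal S\times\mathcal A|)$ bits, where $d$ bounds the eluder dimension of the class $\mathcal F$.

Exploration needs much less. We give an algorithm whose bonus is determined by $\widetilde O(d)$ visited states and no actions. It uses least squares regression, independence tests and searches over the actions of a single state. Its regret is $\widetilde O(dH^2\sqrt K)$ for every number $K$ of episodes, where $H$ is the horizon. The bound has no covering number, no lower-order term and no dependence on the number of actions, and it is optimal in $d$ and $K$ up to logarithmic factors.

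## 1 Introduction

A standard way to explore in reinforcement learning (RL) is to fit the $Q$-function by regression, one level at a time, and to add a bonus wherever the fit is uncertain. The bonus at one level then becomes part of the regression target at the previous level. Both are computed from the same data, so the analysis takes a union bound over all possible bonus functions.

Wang, Salakhutdinov and Yang (2020) made this approach work for a general function class $\mathcal F$. They compute the bonus from a subsample that preserves the confidence region. If $\mathcal F$ has eluder dimension $d$, the subsample has $\widetilde O(d\log\mathcal N(\mathcal F))$ points, and each point takes $\log\mathcal N(\mathcal S\times\mathcal A)$ bits. Here $\mathcal N$ denotes a covering number and $\widetilde O$ hides logarithmic factors. When both log-covering numbers are of order $d$, the bonus stores about $d^3$ bits and the regret bound is of order $d^2\sqrt K$. Their Remark 3 asks for a smaller subsample and, through it, a better regret bound. We study the question behind theirs:

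> *What does a bonus function have to remember about the data?*

The answer depends on what the bonus is required to do.

**A bonus that approximates the width cannot be made smaller.** Theorem 2 shows that all three factors in the bit count above are necessary, under any encoding. The size of the subsample is also optimal, even with arbitrary real weights. So the proposed route to a better regret bound is closed.

**A bonus that only drives exploration needs $\widetilde O(d)$ states and no actions.** Theorem 1 gives regret $\widetilde O(dH^2\sqrt K)$ under the same closedness assumption. The main obstacle is the actions. A greedy action depends on the current regression estimate, so in a large action space each stored action can carry about $d$ bits of information on past noise. Our algorithm stores only actions that can be recomputed from the stored states. It solves an optimal stopping problem to decide when to play one.

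### 1.1 Related Work

**RL with General Function Approximation.** The table lists regret bounds for fixed $H$, up to logarithmic factors, when all complexity parameters are of order $d$.

| Algorithm | Class | Regret | Planning |
|---|---|---|---|
| Wang et al. (2020); Kong et al. (2021) | general | $d^2\sqrt K$ | level by level |
| Jin et al. (2020) | linear | $d^{3/2}\sqrt K$ | level by level |
| Agarwal et al. (2023); Zhao et al. (2024) | general | $d\sqrt K+\mathrm{poly}(d)$ | level by level |
| Zanette et al. (2020); Jin et al. (2021) | linear; general | $d\sqrt K$ | all levels jointly |
| Theorem 1 | general | $d\sqrt K$ | level by level |

The algorithms in the fourth row need weaker closedness assumptions. They avoid bonuses by solving a joint optimization problem for which no efficient method is known. Those in the third row also assume closedness for second moments, and they move the complexity of the bonus into an additive term. They rely on bonus oracles with two-sided guarantees, of the kind studied in Section 5.

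**RL with Linear Function Approximation.** The additive terms are large even for linear MDPs. They are $d^6H^5$ in Agarwal et al. (2023), $d^7H^8$ in He et al. (2023) and $d^5H^4$ in Zhao et al. (2026), each in its own normalization. Thus none of the earlier level-by-level bounds cited here is nontrivial before $K\approx d^3$. Ours is nontrivial from $K\approx d^2$.

**Sparsification.** For linear classes, $O(d)$ weighted points preserve all empirical norms (Batson et al., 2012). For binary-valued classes, $\widetilde O(d)$ points suffice by the theorem of Brakensiek and Guruswami (2025), whose non-redundancy parameter is at most the eluder dimension. Theorem 2 shows that no such result holds for real-valued classes.

**Techniques.** Several of our tools come from earlier work.

- Splitting data into independent sequences is due to Russo and Van Roy (2013). Wang et al. (2020) use it to bound and estimate sensitivities. We sample whole sequences instead of points.
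- Our union bound is a sample compression argument (Littlestone and Warmuth, 1986). It uses the coupling of Haghtalab et al. (2021) and Block et al. (2022).
- The domination property in Lemma 1 is a weak form of coverability (Xie et al., 2023). The covering bound in that lemma has a binary analogue in Hanneke (2024).
- Planning to reach a state with an unknown action goes back to Kearns and Singh (2002).
- Trading coverage against estimated regret over doubling phases follows Agarwal et al. (2014).

## 2 Preliminaries

**Episodic Markov Decision Process.** The MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a transition operator $P$, a horizon $H$ and an initial distribution $\mu$. Finiteness of $\mathcal A$ only ensures that maxima exist, and ties are broken by a fixed order. Playing $z=(s,a)$ produces a reward in $[0,1]$ with mean $r(z)$ and, independently, a next state drawn from $P(\cdot\mid z)$.

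Policies are deterministic and may depend on the history within an episode. Let $J(\pi)$ be the expected total reward of $\pi$, let $J^*$ be its maximum, and let $\Delta(\pi)=J^*-J(\pi)$. Set $T=KH$ and
$$\mathrm{Reg}(K)=\sum_{k=1}^K\Delta(\pi^k).$$
By Azuma's inequality, measuring regret at the realized initial states changes it by $O(H\sqrt{K\log(2/\delta)})$ with probability $1-\delta$.

**Additional Notations.** For $U:\mathcal S\to\mathbb R$, write
$$PU(z)=\sum_{s'}P(s'\mid z)U(s'),\qquad \mathcal TU=r+PU,\qquad U(\mu)=\mathbb E_{s\sim\mu}U(s).$$
For a sequence $\mathcal Z$ of state-action pairs, let $\|f\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}f(z)^2$. The width of a class $\mathcal F'$ at $z$ is $w(\mathcal F',z)=\sup_{f,f'\in\mathcal F'}(f(z)-f'(z))$.

**Our Assumption.** The agent is given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[-R,R]$, where $R\ge H+1$, over which least squares minimizers exist. We use Assumption 1 of Wang et al. (2020) and drop their covering assumption.

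**Assumption 1.** $\mathcal TU\in\mathcal F$ for every $U:\mathcal S\to[0,H]$.

**Definition 1** (Russo and Van Roy, 2013). A pair $z$ is *$\varepsilon$-dependent* on $\mathcal Z$ if $\|f-f'\|_{\mathcal Z}\le\varepsilon$ implies $|f(z)-f'(z)|\le\varepsilon$ for all $f,f'\in\mathcal F$. Otherwise it is *$\varepsilon$-independent* of $\mathcal Z$. The eluder dimension $\dim_E(\mathcal F,\varepsilon)$ is the largest length, over $\varepsilon'\ge\varepsilon$, of a sequence in which each term is $\varepsilon'$-independent of the earlier terms.

## 3 Algorithm

**Overview.** A *cost function* is a family $c=(c_h)_{h\in[H]}$ of maps $\mathcal S\times\mathcal A\to[0,H]$ with $\min_ac_h(s,a)=0$ for all $h$ and $s$. We write $c(\pi)=\mathbb E^\pi\sum_hc_h(s_h,a_h)$.

The algorithm runs in phases of doubling length, and each phase uses only its own data. A phase receives a cost function for which $c(\pi)$ estimates $\Delta(\pi)$. It explores while paying little cost, and it returns a more accurate cost function.

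> **Algorithm 1.** Set $c^0=0$. For $m=1,2,\dots$, set $c^m\leftarrow\texttt{Phase}(c^{m-1},2^m)$. Halt after $K$ episodes.

Given a failure probability $\delta\in(0,1)$, let $\eta=\delta/(16T^2)$ and let $d\ge\dim_E(\mathcal F,\eta)$ be an integer. With a large absolute constant $C_0$, set
$$\iota=\ln(dR/\eta),\qquad \ell=\lceil\log_2(2T)\rceil,\qquad \rho=\lceil\log_2(\ell/\eta)\rceil,$$
$$\beta=C_0H^2d\iota^3,\qquad \varepsilon_j=2^{-j}H,\qquad J_j=\lceil2\beta/\varepsilon_j^2\rceil .$$
Note that $\ell,\rho=O(\iota)$ and $\varepsilon_\ell\ge\eta$.

### 3.1 A Bonus Function Determined by States

Fix a phase and its cost function $c$.

**Buckets.** For each scale $j\in[\ell]$ we keep $J_j$ *buckets*. A bucket of scale $j$ is a sequence of state-action pairs, each $\varepsilon_j$-independent of the earlier ones. It therefore holds at most $d$ pairs.

For a bucket $B$ of scale $j$, define the *canonical action*
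$$a_h(s,B)=\arg\min\{c_h(s,a):(s,a)\text{ is $\varepsilon_j$-independent of }B\},$$
whenever this set of actions is nonempty. We only ever append pairs of the form $(s,a_h(s,B))$ to $B$. By induction, a bucket of a given scale is determined by the ordered list of levels and states $(h,s)$ at which it grew.

**The Bonus.** In each episode and for each level $h$, we draw $\rho$ buckets of every scale, uniformly and independently. Let $u_h(z)$ be the largest $\varepsilon_j$ such that $z$ is $\varepsilon_j$-independent of a drawn bucket of scale $j$. If there is no such $j$, let $u_h(z)=\varepsilon_{\ell+1}$. This definition and the next refer to the contents of the buckets at the time of the draw.

**Offers.** At level $h$ and state $s$, a drawn bucket $B$ of scale $j$ *offers* the action $a_h(s,B)$, if it exists, with the *prize* $16H\varepsilon_j$. There is also a default offer, consisting of a zero-cost action with prize $16H\varepsilon_{\ell+1}$.

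Let $W_h^{\rm stop}(s)$ be the maximum, over all offers, of the prize minus a quarter of the cost of the offered action. Then $W_h^{\rm stop}>0$. Each bucket offers its cheapest independent action, so
$$W^{\rm stop}_h(s)\ \ge\ 16H\,u_h(s,a)-\tfrac14c_h(s,a)\qquad\text{for every }a\in\mathcal A.\tag{1}$$

### 3.2 One Phase

For $U:\mathcal S\to[0,H]$, let $\hat f_U$ minimize $\sum_t(f(z_t)-r_t-U(s'_t))^2$ over $f\in\mathcal F$. The sum is over all transitions $(z_t,r_t,s_t')$ from the earlier episodes of the phase.

> **Algorithm 2.** $\texttt{Phase}(c,N)$
>
> Start with empty buckets. For episode $n=1,\dots,N$:
>
> 1. **Plan.** Set $W_{H+1}=V_{H+1}=0$. For $h=H,\dots,1$, first compute $\hat f_0,\hat f_{W_{h+1}},\hat f_{V_{h+1}}$ and then draw the buckets for level $h$. Let $\hat p_h$ be $\hat f_{W_{h+1}}-\hat f_0$ clipped to $[0,H]$, and set
> $$W_h^{\rm go}(s)=\max_a\{\hat p_h(s,a)-\tfrac14c_h(s,a)\},\qquad W_h=\min\{H,\max\{W_h^{\rm stop},W_h^{\rm go}\}\},$$
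> $$Q_h=\min\{H-h+1,\ \max\{\hat f_{V_{h+1}},0\}+2u_h\},\qquad V_h(s)=\max_aQ_h(s,a).$$
> 2. **Go.** While $W_h^{\rm go}(s_h)>W_h^{\rm stop}(s_h)$, play the action attaining $W_h^{\rm go}(s_h)$.
> 3. **Stop.** At the first level where this fails, accept the offer attaining $W_h^{\rm stop}(s_h)$ and play its action. If the offer came from a bucket, append the state-action pair to that bucket. Play zero-cost actions for the rest of the episode.
>
> Let superscripts denote episodes. Choose $n^*\le N/2$ to minimize $\sum_{n>N/2}W_1^{n^*}(s_1^n)$. Return $c'_h(s,a)=V_h^{n^*}(s)-Q_h^{n^*}(s,a)$.

The function $W$ is the value of a stopping problem, and it alone determines the behavior of the agent. The optimistic functions $Q$ and $V$ serve only to produce the next cost function. Since $\hat p_H=0$, every episode accepts exactly one offer.

### 3.3 Computational Efficiency

The algorithm makes polynomially many calls to three primitives:

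- least squares regression over $\mathcal F$;
- a test of whether a pair is independent of at most $d$ other pairs;
- a search over the actions of one state, with objective and constraints built from fitted functions and such tests.

Wang et al. (2020) use the same three kinds of primitives. One evaluation of our bonus takes $\ell\rho=O(\iota^2)$ independence tests. The search can always be done by enumeration. Doing it faster requires structure in $\mathcal A$, as does maximizing an optimistic $Q$-function.

## 4 Theoretical Guarantee

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le C\,d\,H^2\iota^2\sqrt K$$
*for an absolute constant $C$.*

**Remark 1.** For a linear MDP with $p$-dimensional features we have $d=\widetilde O(p)$. The regret is then $\widetilde O(pH^2\sqrt K)$ for any number of actions. Linear bandits are a special case, so the $\Omega(p\sqrt K)$ lower bound of Dani et al. (2008) shows that the dependence on $d$ and $K$ is optimal up to logarithmic factors.

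**Remark 2.** We do not claim optimality in the other parameters. Our horizon dependence is larger than that of Wang et al. (2020) by a factor $\sqrt H$, and variance-weighted algorithms have better bounds for very large $K$. When $\log\mathcal N(\mathcal F)\ll d$, the factor $\sqrt{d\log\mathcal N(\mathcal F)}$ of Jin et al. (2021) is smaller than our $d$.

The proof has three parts.

**The Bonus Function.** The bonus has to dominate only three error functions, and these are fixed before the buckets are drawn. Each is small on at least half of the buckets. So logarithmically many buckets suffice, with no union bound over $\mathcal F$.

**The Confidence Region.** The drawn buckets are determined by $\widetilde O(d)$ states. We couple the process so that every visited state belongs to a list of polynomial length that is sampled in advance. A state then costs $O(\iota)$ bits in the union bound.

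**Regret Decomposition.** The agent often plays uncertain actions that it does not store. By (1), their uncertainty is only an $O(1/H)$ fraction of the value of stopping plus their cost. These errors compound to a constant factor over an episode.

Until the proof of Theorem 1, we fix a call $\texttt{Phase}(c,N)$ with $N\le2K$ even, and we condition on all earlier phases. The phase has at most $2T$ steps.

### 4.1 Analysis of the Bonus Function

**Lemma 1.**

1. *$\mathcal F$ has an $\eta$-cover $\mathcal C\subseteq\mathcal F$ in the supremum norm with $\ln|\mathcal C|=O(d\iota)$.*
2. *There is a distribution $\nu$ on $\mathcal S$ such that, for every $z$, the set $E_z=\{s:P(s\mid z)>d\nu(s)/\eta\}$ satisfies $P(E_z\mid z)\le\eta$.*

*Proof.* Let $\mathcal Z=(z_1,\dots,z_k)$ be a maximal sequence in which each term is $\eta$-independent of the earlier ones. Then $k\le d$, and every pair is $\eta$-dependent on $\mathcal Z$. Also $k\ge1$, since $\mathcal T1-\mathcal T0\equiv1$.

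For the first claim, partition $[-R,R]^k$ into at most $(1+2R\sqrt d/\eta)^d$ cubes of side at most $\eta/\sqrt d$. If the values of $f$ and $f'$ on $\mathcal Z$ lie in the same cube, then $\|f-f'\|_{\mathcal Z}\le\eta$, and hence $\|f-f'\|_\infty\le\eta$. Keep one function for each occupied cube.

For the second claim, let $\nu=\frac1k\sum_iP(\cdot\mid z_i)$ and fix $z$. The function $g=P(E_z\mid\cdot)=\mathcal T\mathbf 1_{E_z}-\mathcal T0$ is a difference of two members of $\mathcal F$, and
$$\|g\|_{\mathcal Z}\le\sum_ig(z_i)\le d\,\nu(E_z)\le\eta P(E_z\mid z)\le\eta .$$
Since $z$ is $\eta$-dependent on $\mathcal Z$, we get $g(z)\le\eta$. ∎

Let $k_0=\lceil(2d/\eta)\ln(1/\eta)\rceil$. A *seed* $\omega$ consists of independent states $X_1,\dots,X_{k_0}\sim\nu$ together with independent auxiliary randomness. Seeds and $\nu$ appear only in the analysis.

**Lemma 2.** *There is a map from $(z,\omega)$ to a reward and a next state with the following properties. For each fixed $z$, the output has the law prescribed by the MDP, and the next state is one of $X_1,\dots,X_{k_0}$ with probability at least $1-2\eta$.*

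*Proof.* Draw the reward using the auxiliary randomness. With probability $P(E_z\mid z)\le\eta$, draw the next state from $P(\cdot\mid z)$ conditioned on $E_z$.

Otherwise, scan the states $X_i$ in order and accept $X_i$ with probability
$$\mathbf 1\{X_i\notin E_z\}\,\frac{\eta P(X_i\mid z)}{d\,\nu(X_i)}\le1 .$$
Output the first accepted state. Its law is $P(\cdot\mid z)$ conditioned on the complement of $E_z$. Each trial succeeds with probability at least $\eta/(2d)$, so all trials fail with probability at most $\eta$. In that case, draw from the same conditional law directly. ∎

Let $\mathcal Z^n$ be the sequence of pairs played in the first $n-1$ episodes of the phase.

**Lemma 3 (Confidence Region).** *With probability at least $1-5T\eta$, for all $n$, $h$ and $U\in\{0,W^n_{h+1},V^n_{h+1}\}$,*
$$\|\hat f^n_U-\mathcal TU\|_{\mathcal Z^n}^2\le\beta .$$

*Proof.* Generate the phase from independent ingredients: the initial states, the indices of the drawn buckets, and one seed $\omega_t$ for each step $t$. The transition at step $t$ is obtained by applying Lemma 2 to $(z_t,\omega_t)$. With probability at least $1-4T\eta$, every next state $s_t'$ is one of the states $X_{t,i}$ in its seed. Call this event $\mathcal E$.

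*Step 1: descriptions.* A *name* is a level $h$ together with a pointer. The pointer is either an episode $n$, standing for $s_1^n$, or a pair $(t,i)$, standing for $X_{t,i}$. There are $e^{O(\iota)}$ names. A *description* $D$ consists of:

- a level, and one of the three types "$0$", "$W$", "$V$";
- two functions from $\mathcal C$;
- for each scale, $\rho$ lists of at most $d$ names each.

There are $\exp(O(d\iota^3))$ descriptions, and the set of descriptions is not random.

A description defines a random function $U_D:\mathcal S\to[0,H]$ as follows. Rebuild a bucket $B$ from each list by appending $(s,a_h(s,B))$ for each named $(h,s)$ in turn, skipping the name if this action does not exist. Then apply the formula of Algorithm 2 for the given level and type. Use the rebuilt buckets as the drawn ones, and the functions from $\mathcal C$ as the fitted ones. Type "$0$" gives $U_D=0$.

These formulas are $1$-Lipschitz in each fitted function. Hence, on $\mathcal E$, every $U$ in the statement has a description $D$ with $\|U-U_D\|_\infty\le2\eta$.

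*Step 2: a fixed description.* Write $\xi_t(U)=r_t+U(s_t')-\mathcal TU(z_t)$. Fix $D$ and $\tilde g=f_1-f_2$ with $f_1,f_2\in\mathcal C$. Let $I$ be the set of steps to which $D$ points, so $|I|\le\ell\rho d$.

Condition on the initial states, the bucket indices and the seeds $(\omega_t)_{t\in I}$. This fixes $U_D$. Reveal the remaining seeds in order. For $t\notin I$, the pair $z_t$ is known before $\omega_t$ is revealed. So $\xi_t(U_D)$ has conditional mean zero and lies in an interval of length at most $2H$. By Hoeffding's lemma,
$$\exp\Big(\frac1{4H^2}\sum_{t\le\tau,\ t\notin I}\big(\tilde g(z_t)\xi_t(U_D)-\tfrac18\tilde g(z_t)^2\big)\Big)$$
is a supermartingale in $\tau$. For $t\in I$ we use the deterministic bound $\tilde g(z_t)\xi_t(U_D)\le\frac18\tilde g(z_t)^2+8H^2$.

Apply Ville's inequality and a union bound. With probability at least $1-\eta$, for all $D$, $\tilde g$ and $\tau$,
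$$\sum_{t\le\tau}\tilde g(z_t)\xi_t(U_D)\le\frac18\sum_{t\le\tau}\tilde g(z_t)^2+\Gamma,\qquad\Gamma=O(H^2d\iota^3).\tag{2}$$
The constant in $\Gamma$ does not depend on $C_0$.

*Step 3: least squares.* Assume $\mathcal E$ and (2). Fix $n$ and $U$ as in the statement, and take all inner products and norms over the steps of $\mathcal Z^n$. Let $g=\hat f_U^n-\mathcal TU$. Since $\mathcal TU\in\mathcal F$, optimality of $\hat f^n_U$ gives $\|g\|^2\le2\langle g,\xi(U)\rangle$.

Choose $D$ and $\tilde g$ with $\|U-U_D\|_\infty\le2\eta$ and $\|g-\tilde g\|_\infty\le2\eta$. There are at most $2T$ steps and $\eta\le1/(16T^2)$, so
$$\|g-\tilde g\|\le1,\qquad\|\xi(U)-\xi(U_D)\|\le1,\qquad\langle g-\tilde g,\xi(U_D)\rangle\le H .$$
Together with (2), these bounds give
$$\|g\|^2\le\tfrac14(\|g\|+1)^2+2\Gamma+2H+2\|g\|\le\tfrac34\|g\|^2+2\Gamma+2H+5 .$$
Thus $\|g\|^2\le\beta$ when $C_0$ is large enough. ∎

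**Lemma 4.** *With probability at least $1-11T\eta$, in every episode and for all $h$ and $z$,*
$$|\hat p_h(z)-PW_{h+1}(z)|\le4u_h(z),\qquad 0\le Q_h(z)-\mathcal TV_{h+1}(z)\le4u_h(z).\tag{3}$$

*Proof.* Fix $n$, $h$ and one of the three errors $g=\hat f^n_U-\mathcal TU$. This function is determined before the buckets for $(n,h)$ are drawn. Suppose that $\|g\|^2_{\mathcal Z^n}\le\beta$.

Different buckets hold pairs from different steps. So at most $\beta/\varepsilon_j^2\le J_j/2$ buckets of scale $j$ have $\|g\|_B>\varepsilon_j$. With probability at least $1-\ell2^{-\rho}\ge1-\eta$, every scale $j$ therefore has a drawn bucket with $\|g\|_B\le\varepsilon_j$. By Lemma 3 and a union bound over at most $6T$ errors, this holds for all of them with probability at least $1-11T\eta$. Assume that it does.

If $u_h(z)=\varepsilon_j$ with $j\ge2$, then $z$ is $\varepsilon_{j-1}$-dependent on every drawn bucket of scale $j-1$. Hence all three errors satisfy $|g(z)|\le\varepsilon_{j-1}=2u_h(z)$. Now (3) follows, because $PW_{h+1}=\mathcal TW_{h+1}-\mathcal T0$ lies in $[0,H]$ and $\mathcal TV_{h+1}$ lies in $[0,H-h+1]$.

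If $u_h(z)=\varepsilon_1=H/2$, then $Q_h(z)=H-h+1$, and (3) follows from these ranges alone. ∎

### 4.2 Analysis of the Algorithm

Put $\theta=1/(4H)$. By (1), whenever $W_h^{\rm stop}(s)\le H$,
$$4u_h(s,a)\le\theta\big(W_h(s)+\tfrac14c_h(s,a)\big)\qquad\text{for every }a.\tag{4}$$

We first show that the expected prize pays for both the planned value and the cost of the episode.

**Lemma 5.** *Suppose that (3) holds for the plan of an episode. Let $\pi$ be the policy played in it, and let $y$ be the expected prize under $\pi$. Then $W_1(\mu)+\frac14c(\pi)\le2y$.*

*Proof.* Consider an agent at level $h$ and state $s$ that has not yet accepted an offer. Let $Y_h(s)$ be its expected prize, and let $X_h(s)$ be a quarter of its expected remaining cost. We prove by backward induction that
$$W_h+X_h\le(1-\theta)^{-(H-h)}Y_h .$$

If the agent stops at $s$, then $W_h(s)\le W_h^{\rm stop}(s)=Y_h(s)-X_h(s)$. This covers the case $h=H$.

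Otherwise it plays an action $a$ with
$$W_h^{\rm stop}(s)<W_h(s)=\hat p_h(s,a)-\tfrac14c_h(s,a).$$
By (3) and (4), $(1-\theta)\big(W_h(s)+\frac14c_h(s,a)\big)\le PW_{h+1}(s,a)$. Since $X_h(s)=\frac14c_h(s,a)+PX_{h+1}(s,a)$, we obtain
$$W_h(s)+X_h(s)\le(1-\theta)^{-1}P(W_{h+1}+X_{h+1})(s,a).$$
As $Y_h(s)=PY_{h+1}(s,a)$, the induction step follows. Finally, $(1-\theta)^{-H}\le2$. ∎

Next we show that $W_1(\mu)$ controls the Bellman errors of $Q$ along every policy, including those that the agent never plays.

**Lemma 6.** *Suppose that (3) holds for the plan of an episode, and let $c'_h(s,a)=V_h(s)-Q_h(s,a)$. Then, for every policy $\pi$,*
$$c'(\pi)\le V_1(\mu)-J(\pi)\le c'(\pi)+\tfrac12c(\pi)+2W_1(\mu).$$

*Proof.* Let $e_h=Q_h-\mathcal TV_{h+1}\ge0$. Let $\mathbb E_h$ denote expectation under $\pi$ given the history up to $s_h$, and write $z_i=(s_i,a_i)$. Define
$$D_h=\mathbb E_h\sum_{i\ge h}e_i(z_i),\qquad X_h=\tfrac14\,\mathbb E_h\sum_{i\ge h}c_i(z_i).$$
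Telescoping gives
$$V_h(s_h)=D_h+\mathbb E_h\sum_{i\ge h}\big(r(z_i)+c'_i(z_i)\big).$$
In particular $0\le D_h\le H$, and $V_1(\mu)-J(\pi)=c'(\pi)+\mathbb ED_1$. This proves the first inequality.

For the second, we prove by backward induction that
$$D_h\le\alpha_h\big(W_h(s_h)+X_h\big),\qquad\alpha_h=2(1+\theta)^{H+1-h}-1\ge1 .$$
The claim is trivial for $h=H+1$. If $W_h(s_h)=H$, it follows from $D_h\le H$.

Otherwise $W_h(s_h)$ is at least both $W^{\rm stop}_h(s_h)$ and $W_h^{\rm go}(s_h)$. Put $x=W_h(s_h)+\frac14c_h(z_h)$. Then $\hat p_h(z_h)\le x$, and (4) gives $4u_h(z_h)\le\theta x$. By (3), $e_h(z_h)\le\theta x$ and $PW_{h+1}(z_h)\le(1+\theta)x$. Therefore
$$D_h\le\theta x+\alpha_{h+1}\big((1+\theta)x+\mathbb E_hX_{h+1}\big)\le\alpha_h\big(x+\mathbb E_hX_{h+1}\big)=\alpha_h\big(W_h(s_h)+X_h\big),$$
where we used $\alpha_h=\theta+(1+\theta)\alpha_{h+1}$. Since $\alpha_1\le2e^{1/4}-1<2$, the lemma follows. ∎

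**Proposition 1.** *Let $\Psi=C_1dH^2\iota^2$ for a large absolute constant $C_1$. With probability at least $1-13T\eta$, the call $\texttt{Phase}(c,N)$ has both of the following properties.*

1. *The policies it plays satisfy $\sum_{n=1}^Nc(\pi^n)\le\Psi\sqrt N$.*
2. *There is a number $v$ such that its output $c'$ satisfies, for every policy $\pi$,*
$$c'(\pi)\le v-J(\pi)\le c'(\pi)+\tfrac12c(\pi)+\Psi/\sqrt N .$$

*Proof.* Let $n_j$ count the accepted offers from buckets of scale $j$. Each of them lengthens a bucket, so $n_j\le dJ_j\le3d\beta/\varepsilon_j^2$. Hence $\varepsilon_jn_j\le\sqrt{3d\beta n_j}$. By Cauchy–Schwarz, the total prize is at most
$$16H\Big(\sum_{j\le\ell}\varepsilon_jn_j+N\varepsilon_{\ell+1}\Big)\le16H\big(\sqrt{3d\beta\ell N}+1\big)=O(dH^2\iota^2\sqrt N).$$

Prizes lie in $[0,8H^2]$. By Azuma's inequality, with probability at least $1-\eta$, the sum of their conditional expectations obeys a bound of the same order. Lemmas 4 and 5 then give
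$$\sum_{n=1}^N\big(W_1^n(\mu)+\tfrac14c(\pi^n)\big)=O(dH^2\iota^2\sqrt N).$$
All terms are nonnegative. This proves the first property and shows that $\min_{n\le N/2}W_1^n(\mu)=O(dH^2\iota^2/\sqrt N)$.

The last $N/2$ initial states are independent of the functions $W_1^n$ with $n\le N/2$. By Hoeffding's inequality, with probability at least $1-T\eta$, all empirical averages used to select $n^*$ are within $O(H\sqrt{\iota/N})$ of their means. So $W_1^{n^*}(\mu)=O(dH^2\iota^2/\sqrt N)$. Lemma 6 now gives the second property with $v=V_1^{n^*}(\mu)$. ∎

*Proof of Theorem 1.* Run the last phase to completion, which can only increase the regret. There are at most $T$ phases, each with at most $2K$ episodes. So Proposition 1 holds for all of them with probability at least $1-13T^2\eta\ge1-\delta$.

Let $v_m$ be the number given by the second property for phase $m$. Put $x_m=v_m-J^*$ and $x_0=0$. Then $c^m(\pi)\le\Delta(\pi)+x_m$ for all $m\ge0$ and all $\pi$. Taking $\pi$ optimal shows that $x_m\ge0$.

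Substitute this bound on $c^{m-1}(\pi)$ into the second property for phase $m$. This gives
$$\tfrac12\Delta(\pi)+x_m\le c^m(\pi)+\tfrac12x_{m-1}+\Psi2^{-m/2}\qquad\text{for every }\pi.\tag{5}$$
Some policy has $c^m(\pi)=0$, so $x_m\le\frac12x_{m-1}+\Psi2^{-m/2}$. By induction, the right-hand side is at most $4\Psi2^{-m/2}$. Returning to (5),
$$\Delta(\pi)\le2c^m(\pi)+8\Psi2^{-m/2}\qquad\text{for every }\pi .$$

By the first property, phase $m+1$ therefore has regret at most
$$2\Psi2^{(m+1)/2}+16\Psi2^{m/2}\le19\Psi2^{m/2}.$$
The first phase has regret at most $2H$. Summing the geometric series gives $\mathrm{Reg}(K)=O(\Psi\sqrt K)$. ∎

## 5 Bonus Functions That Approximate the Width

We now show that a bonus which approximates the width cannot be this small. The statement concerns only a function class and a dataset, so we write $\mathcal X$ for the set of state-action pairs. We take the reference function to be $0\in\mathcal F$ and put
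$$\mathcal F(\mathcal Z,\beta)=\{f\in\mathcal F:\|f\|_{\mathcal Z}^2\le\beta\}.$$
In this section $d$ and $\beta$ are free parameters.

**Definition 2.** A function $b:\mathcal X\to\mathbb R$ is *$\kappa$-faithful* to $\mathcal Z$ at radius $\beta$ if
$$w(\mathcal F(\mathcal Z,\beta),z)\le b(z)\le\sqrt\kappa\;w(\mathcal F(\mathcal Z,\kappa\beta),z)\qquad\text{for all }z\in\mathcal X .$$

Proposition 2 of Wang et al. (2020) gives an $O(1)$-faithful bonus built from $\widetilde O(\dim_E\cdot\log|\mathcal F|)$ weighted points. That bonus belongs to a fixed family of log-cardinality $\widetilde O(\dim_E\cdot\log|\mathcal F|\cdot\log|\mathcal X|)$. Both bounds are tight up to logarithmic factors.

**Theorem 2.** *Let $d$ be a sufficiently large integer, let $8\ln d\le L\le M\le d/\ln d$, and let $1\le\kappa\le d/32$. There are a set $\mathcal X$ and a class $\mathcal F\subseteq[0,1]^{\mathcal X}$ containing $0$, with*
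$$\dim_E(\mathcal F,0)=O(d),\qquad\ln|\mathcal F|\le L+1,\qquad\ln|\mathcal X|\le2M,$$
*such that the following hold at every radius $\beta\ge L$.*

1. *If a family $\mathcal W$ contains a $\kappa$-faithful function for every dataset of size at most $4d\beta$, then $\ln|\mathcal W|\ge dLM/(512\kappa)$.*
2. *For some dataset of size at most $4d\beta$, the width of a region*
$$\Big\{f\in\mathcal F:\sum_{i=1}^k\omega_i\big(f(z_i)-\hat f(z_i)\big)^2\le\hat\beta\Big\}$$
*can be $\kappa$-faithful only if $k=\Omega(dL/\kappa)$. Here the points $z_i\in\mathcal X$, the real weights $\omega_i$, the center $\hat f\in\mathcal F$ and the radius $\hat\beta$ are arbitrary.*

For $L=M=d/\ln d$ and constant $\kappa$, a faithful bonus thus needs $\widetilde\Omega(d^2)$ points and $\widetilde\Omega(d^3)$ bits.

The proof rests on the following lemma. It says that noise of relative size $d^{-1/2}$ brings the eluder dimension of any binary class of moderate size down to $O(d)$. The same scale of perturbation appears in the misspecification lower bounds of Du et al. (2020).

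**Lemma 7.** *Let $d\ge4$ be an integer and let $1\le M\le d/\ln d$. Let $\mathcal X$ and $\Theta$ be sets of size at most $e^{2M}$, and let $\chi_\vartheta:\mathcal X\to\{0,1\}$ be arbitrary functions for $\vartheta\in\Theta$. There are functions $\sigma_\vartheta:\mathcal X\to\{0,1\}$ such that the class*
$$\mathcal G=\{0\}\cup\{g_\vartheta=\sqrt d\,\chi_\vartheta+\sigma_\vartheta:\vartheta\in\Theta\}$$
*has $\dim_E(\mathcal G,0)=O(d)$.*

*Proof.* Draw all bits $\sigma_\vartheta(z)$ independently and uniformly. Add an index $0$ with $g_0=\sigma_0=0$. Let $m=96d$ and $t=\lceil33M\rceil$.

*Step 1: few functions are close on any large set.* For a set $B\subseteq\mathcal X$ of size $m$, form a graph on $\Theta\cup\{0\}$. Join two indices if their functions $\sigma$ differ on at most $m/4$ points of $B$.

Along the edges of a fixed forest, the differences of the $\sigma$'s modulo $2$ are independent and uniform. To see this, root each tree, using $0$ as the root of its own tree, and reveal the vertices outward. By Hoeffding's inequality, a fixed forest with $t$ edges lies in the graph with probability at most $e^{-mt/8}$.

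There are at most $e^{2Mm}$ sets $B$ and at most $e^{6Mt}$ such forests. We have $2Mm<mt/16$ and $6Mt\le mt/16$. So we can fix the bits in such a way that, for every $B$, the graph contains no forest with $t$ edges. Each graph then has at most $2t$ non-isolated vertices.

*Step 2: independent sequences are short.* Let each of $z_1,\dots,z_n$ be $\varepsilon$-independent of the earlier terms, and suppose that $n>m$. These points are distinct. Every nonzero difference between two values of functions in $\mathcal G$ has absolute value in $[1,2\sqrt d]$. So $\varepsilon<2\sqrt d$, and independence means the same thing for all $\varepsilon\in[0,1)$. We may therefore assume $\varepsilon\ge1/2$.

Let $B=\{z_1,\dots,z_m\}$, and let $Y$ be the set of non-isolated vertices of its graph. For $i>m$, let $g_\vartheta,g_{\vartheta'}$ witness the independence of $z_i$. These two functions differ by at least $1$ wherever $\sigma_\vartheta\ne\sigma_{\vartheta'}$, and $\|g_\vartheta-g_{\vartheta'}\|_B^2<4d\le m/4$. Hence $\vartheta$ and $\vartheta'$ are adjacent, and both lie in $Y$.

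We finish with the usual determinant argument for linear classes. In $\mathbb R^Y$, with standard basis $(e_y)$, put
$$x_i=(g_y(z_i))_{y\in Y},\qquad v_i=e_\vartheta-e_{\vartheta'},\qquad\Lambda_i=\frac{\varepsilon^2}2I+\sum_{m<j<i}x_jx_j^\top .$$
Then $v_i^\top\Lambda_iv_i\le2\varepsilon^2$ and $\langle v_i,x_i\rangle^2>\varepsilon^2$. By Cauchy–Schwarz, $x_i^\top\Lambda_i^{-1}x_i>1/2$, so $\det\Lambda_{i+1}>\frac32\det\Lambda_i$. Bounding $\det\Lambda_{n+1}$ by the product of its diagonal entries gives
$$(3/2)^{n-m}\le\big(1+32d(n-m)\big)^{2t}.$$
Thus $n-m=O(t\ln(td))=O(M\ln d)=O(d)$. ∎

*Proof of Theorem 2.* Let $n=\lfloor dL/(64\kappa)\rfloor$, so that $n\ge dL/(128\kappa)$. Let $q=\lceil e^M\rceil$ and $|\Theta|=\lceil e^L\rceil$. The set $\mathcal X$ consists of the grid $[n]\times[q]$ and one test point $y_\vartheta$ for each $\vartheta\in\Theta$. Since $e^M\ge d^8$, we have $|\mathcal X|\le e^{2M}$.

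A greedy packing gives a code $\mathcal K\subseteq[q]^n$ with pairwise Hamming distances at least $n/2$ and
$$|\mathcal K|\ge q^{n/2}2^{-n}\ge q^{n/4}.$$
Identify a word $x$ with the subset $\{(i,x_i):i\in[n]\}$ of the grid.

*Step 1: the class.* Set $\chi_\vartheta(y_{\vartheta'})=\mathbf 1\{\vartheta=\vartheta'\}$. On the grid, draw all values of all $\chi_\vartheta$ as independent Bernoulli variables with mean $p=16\kappa/d\le1/2$. Say that $\vartheta$ *separates* an ordered pair of distinct words $(x,x')$ if

- $\chi_\vartheta$ vanishes on $x$, and
- $\chi_\vartheta$ equals one on more than $2\kappa n/d$ points of $x'\setminus x$.

These two events are independent. The first has probability $(1-p)^n\ge e^{-2pn}\ge e^{-L/2}$. In the second, the count is binomial with mean at least $8\kappa n/d\ge L/16\ge4$. By Chebyshev's inequality, it exceeds a quarter of its mean with probability at least $1/2$.

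So a given pair has no separating index with probability at most $\exp(-e^{L/2}/2)\le\exp(-d^4/2)$. There are at most $q^{2n}\le\exp(d^3)$ pairs. We can therefore fix the $\chi_\vartheta$ so that every pair is separated. Take $\mathcal G$ from Lemma 7 and let $\mathcal F=\mathcal G/(2\sqrt d)$.

*Step 2: the datasets.* We work in the units of $\mathcal G$, where the radius is $\beta'=4d\beta\ge n$. For $x\in\mathcal K$, let $\mathcal Z_x$ contain $j=\lfloor\beta'/n\rfloor$ copies of each point of $x$. Its size satisfies $\beta'/2<jn\le\beta'$.

If $\vartheta$ separates $(x,x')$, then
$$\|g_\vartheta\|_{\mathcal Z_x}^2\le jn\le\beta',\qquad\|g_\vartheta\|^2_{\mathcal Z_{x'}}>jd\cdot\frac{2\kappa n}d>\kappa\beta'.$$
The region of radius $\beta'$ for $\mathcal Z_x$ contains both $g_\vartheta$ and $0$. So any $b$ faithful to $\mathcal Z_x$ has $b(y_\vartheta)\ge\sqrt d$.

The region of radius $\kappa\beta'$ for $\mathcal Z_{x'}$ excludes $g_\vartheta$, and every other function takes a value in $\{0,1\}$ at $y_\vartheta$. So any $b$ faithful to $\mathcal Z_{x'}$ has $b(y_\vartheta)\le\sqrt\kappa<\sqrt d$.

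No function is therefore faithful to two of these datasets. Hence
$$\ln|\mathcal W|\ge\ln|\mathcal K|\ge nM/4\ge dLM/(512\kappa),$$
which proves the first claim.

*Step 3: weighted subsamples.* Suppose that every $\mathcal Z_x$ has a faithful region with at most $k$ points, where $k\ge1$. Pad with zero weights so that each has exactly $k$ points.

Fix the points and the center, and map each $f\in\mathcal F$ to $\big((f(z_i)-\hat f(z_i))^2\big)_{i\le k}\in\mathbb R^k$. Every choice of weights and radius cuts out the region by a halfspace. Halfspaces in $\mathbb R^k$ have VC dimension $k+1$, so Sauer's lemma allows at most $(|\mathcal F|+1)^{k+1}$ regions.

The total number of width functions of this form is thus at most
$$|\mathcal X|^k\,|\mathcal F|\,(|\mathcal F|+1)^{k+1}=e^{O(kM)}.$$
By Step 2 this number is at least $|\mathcal K|$, so $k=\Omega(dL/\kappa)$. ∎

## 6 Conclusion

A bonus that approximates the width must, in the worst case, store as much as the sensitivity sampling construction stores, up to logarithmic factors. A bonus used only for exploration can be rebuilt from $\widetilde O(d)$ states. This gives regret $\widetilde O(dH^2\sqrt K)$ by level-by-level regression, for all $K$ and any number of actions. It remains open whether such an algorithm can replace $d$ by $\sqrt{d\log\mathcal N(\mathcal F)}$, or attain the optimal dependence on $H$, without an additive term.
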